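# WHY DOES THE GAUSSIAN KRYLOV FLOOR FALL WITH CONTEXT?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A transformer that beats the best predictor in a Krylov space cannot be explained by any update rule confined to that space. For Gaussian regression, Anonymous (2027) shows that this best error, the *floor*, decreases with context length, and finds its rate. That argument rests on an exact MINRES law obtained from orthogonal polynomials and a bidiagonal matrix model. We prove the complete theorem from rotation invariance and one projection onto a line. After a rotation, the first row of the design serves as the teacher for a regression task on the remaining rows. The smaller task has one fewer example, feature, and update, and the two relative errors satisfy $Z=BZ'/(A+BZ')$ with independent chi-square variables $A$ and $B$. Each claim then follows by a short induction. The recursion also gives a finite-sample lower bound, which replaces the original limiting argument and extends the rate to growing dimensions and budgets.

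## 1 INTRODUCTION

How well can $k$ gradient-style updates solve a regression task when their scalar settings are chosen perfectly for each prompt? Anonymous (2027) uses the answer as a benchmark for in-context learning. The main theorem of that paper, its Proposition 3, states that the benchmark improves strictly with the number $n$ of Gaussian examples and decays like $n^{-k}$, with an explicit constant.

The existing proof first obtains the full distribution of the error. It rewrites the error as a MINRES residual and applies the law of Paquette & Trogdon (2023), which it rederives through a spectral measure, orthonormal polynomials, and the bidiagonal model of Dumitriu & Edelman (2002). An almost-sure limit and a uniform-integrability estimate then give the rate.

We instead compare the task with a smaller copy of itself: *the first update leaves behind another Gaussian regression problem*. The comparison needs no orthonormal basis for the Krylov space and no description of a solver.

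Our contributions are:

- **A one-step recursion for the oracle error.** It is proved directly from the definition and replaces the MINRES law and its supporting theory.
- **A two-sided bound that gives the rate.** The inequality $0\le Z'\le1$ traps the floor between two explicit products with the same asymptotics.

Section 2 states the theorem, and Section 3 contains its whole proof.

## 2 THE ADAPTIVE GAUSSIAN FLOOR

### 2.1 Task, oracle, and relative error

A *Gaussian task of size $(n,d)$*, with $n\ge d\ge1$, consists of a design $X\in\mathbb R^{n\times d}$ and a teacher $w\in\mathbb R^d$ whose entries are all independent $N(0,1)$. The prompt is $(X,y)$ with $y=Xw$. Put $S=X^\top X/n$ and $r=X^\top y/n=Sw$, and write

$$\mathcal K_k(M,v)=\operatorname{span}\{v,Mv,\dots,M^{k-1}v\},\qquad \mathcal K_0(M,v)=\{0\}.$$

Let $P_k$ project orthogonally onto the *oracle space* $\mathcal K_k(S,r)$. Scaling does not affect a span, so this space equals $\mathcal K_k(G,Gw)$ with $G=X^\top X$. For any matrix $X$ and any $w\ne0$, define

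$$Z_k(X,w)=\frac{\|(I-P_k)w\|^2}{\|w\|^2}\in[0,1]. \tag{1}$$

For a Gaussian task, call this random variable $Z_{n,d,k}$ and set

$$F_{n,d,k}^2=\frac1d\,\mathbb E\|(I-P_k)w\|^2. \tag{2}$$

This is the least risk, normalized by $d$, among predictors $q\mapsto q^\top z$ with $z$ chosen from the oracle space. Indeed, an independent query $q\sim N(0,I_d)$ gives expected loss $\|z-w\|^2$. The minimizer $z=P_kw$ is a function of the prompt, since $w=S^{-1}r$ almost surely.

### 2.2 More examples lower the floor

**Theorem 1 (Gaussian floor).** *Let $1\le k<d\le n$.*

*(a) $F_{n,d,k}^2=\mathbb EZ_{n,d,k}$, and the saturated floor $F_{n,d,d}^2$ is zero.*

*(b) $Z_{n,d,k}$ decreases stochastically in $n$, and $F_{n+1,d,k}^2<F_{n,d,k}^2$.*

*(c) The floor satisfies*

$$\prod_{i=1}^k\frac{d-i}{n+d-2i+1}\;\le\;F_{n,d,k}^2\;\le\;\min\Big\{1,\ \prod_{i=1}^k\frac{d-i}{n-i-1}\Big\}, \tag{3}$$

*where the upper bound assumes $n>k+1$. For fixed $d$ and $k$,*

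$$F_{n,d,k}^2\sim n^{-k}\prod_{i=1}^k(d-i)\qquad(n\to\infty). \tag{4}$$

This is Proposition 3 of Anonymous (2027) in full, with the lower bound in (3) added.

## 3 REDUCING THE TASK BY ONE DIMENSION

### 3.1 The first row is the teacher of a smaller task

**Lemma 2 (One-step reduction).** *Let $k\ge1$ and*

$$X=\begin{pmatrix}a&b^\top\\0&Y\end{pmatrix},\qquad a\ne0,\quad b\in\mathbb R^{d-1}\setminus\{0\}. \tag{5}$$

*Then $Z_k(X,e_1)=t/(a^2+t)$, where $t=\|b\|^2Z_{k-1}(Y,b)$.*

*Proof.* Identify $\mathbb R^{d-1}$ with $e_1^\perp$. Let $g=ae_1+b$ be the first row, and let $H=\operatorname{diag}(0,Y^\top Y)$. Then

$$G=H+gg^\top,\qquad Ge_1=ag,\qquad Hg=Hb.$$

For every $v$, the vectors $Gv$ and $Hv$ differ by a multiple of $g$. The rule $\mathcal K_{j+1}(M,g)=\mathbb Rg+M\mathcal K_j(M,g)$ therefore produces the same spaces for $M=G$ and $M=H$. Hence

$$\mathcal K_k(G,Ge_1)=\mathcal K_k(H,g)=\mathbb Rg+V,\qquad V=\mathcal K_{k-1}(H,Hb)\subseteq e_1^\perp.$$

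Here $V$ is the oracle space of $(Y,b)$ at budget $k-1$. Let $c\in e_1^\perp$ be the component of $b$ orthogonal to $V$, so that $\|c\|^2=t$. Then $\mathbb Rg+V$ is the orthogonal sum of $V$ and the line through $ae_1+c$. Since $e_1\perp V$, only the line contributes to the projection of $e_1$. That projection has squared length $a^2/(a^2+t)$, leaving $t/(a^2+t)$. □

### 3.2 Two rotations give a scalar recursion

For orthogonal $Q,U$ and $s\ne0$, definition (1) gives $Z_k(QXU^\top,sUw)=Z_k(X,w)$. We use this twice.

First condition on $w$, and take a reflection $U$ with $Uw=\|w\|e_1$. The matrix $XU^\top$ is again standard Gaussian. The conditional law of $Z_k(X,w)$ is thus that of $Z_k(X,e_1)$, whatever $w$ is. In particular, *the relative error of a Gaussian task is independent of its teacher*. For every $k\ge0$ this gives

$$F_{n,d,k}^2=\tfrac1d\,\mathbb E\|w\|^2\;\mathbb EZ_{n,d,k}=\mathbb EZ_{n,d,k}.$$

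Next let $d\ge2$ and $k\ge1$. Condition on the first column $x$ of $X$, and take a reflection $Q$ with $Qx=\|x\|e_1$. The other columns of $QX$ remain independent standard Gaussian vectors, whatever $x$ is. So $QX$ has the form (5), with $a=\|x\|$ and with $(Y,b)$ a Gaussian task of size $(n-1,d-1)$ independent of $a$. Its relative error $Z'=Z_{k-1}(Y,b)$ is independent of its teacher $b$, as just shown. With $A=a^2$ and $B=\|b\|^2$, Lemma 2 yields

$$\boxed{\,Z_{n,d,k}\overset{\text{law}}=\frac{BZ'}{A+BZ'}\,}\qquad A\sim\chi_n^2,\quad B\sim\chi_{d-1}^2,\quad Z'\overset{\text{law}}=Z_{n-1,d-1,k-1}, \tag{6}$$

where $A,B,Z'$ are independent.

Almost surely, the fraction vanishes exactly when $Z'$ does. If $k<d$, the recursion ends at budget zero, where the relative error is $1$, so $Z_{n,d,k}>0$ almost surely. If $k=d$, it ends with one update in dimension one, where the error is $0$, so $Z_{n,d,d}=0$ almost surely. This proves (a).

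### 3.3 An extra example enlarges the denominator

We show by induction on $k$, for all $k<d\le n$, that the errors can be coupled with $Z_{n+1,d,k}\le Z_{n,d,k}$, strictly if $k\ge1$. At $k=0$ both equal $1$.

For $k\ge1$, the induction hypothesis supplies $0<Z''\le Z'$, with $Z''$ distributed as $Z_{n,d-1,k-1}$ and $Z'$ as $Z_{n-1,d-1,k-1}$. Draw $A\sim\chi^2_n$, $B\sim\chi^2_{d-1}$, and $\xi\sim N(0,1)$ independently of each other and of this pair. Almost surely,

$$\frac{BZ''}{A+\xi^2+BZ''}<\frac{BZ''}{A+BZ''}\le\frac{BZ'}{A+BZ'}.$$

Since $A+\xi^2\sim\chi_{n+1}^2$, the outer terms have the laws of $Z_{n+1,d,k}$ and $Z_{n,d,k}$ by (6). This completes the induction and gives the stochastic order. Taking expectations gives the strict inequality in (b).

### 3.4 Bounding the denominator gives the rate

Because $0\le Z'\le1$,

$$\frac{B}{A+B}\,Z'\;\le\;\frac{BZ'}{A+BZ'}\;\le\;\frac BA\,Z'.$$

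The sum $A+B$ consists of $n+d-1$ iid squares, of which $B$ contains $d-1$. Symmetry gives $\mathbb E[B/(A+B)]=(d-1)/(n+d-1)$. For $n>2$, the chi-square densities satisfy $f_n(x)/x=f_{n-2}(x)/(n-2)$, so $\mathbb E[B/A]=(d-1)/(n-2)$. By independence,

$$\frac{d-1}{n+d-1}\,F_{n-1,d-1,k-1}^2\;\le\;F_{n,d,k}^2\;\le\;\frac{d-1}{n-2}\,F_{n-1,d-1,k-1}^2, \tag{7}$$

where the right inequality needs $n>2$.

Apply (7) $k$ times, ending at a budget-zero floor equal to $1$. Step $i$ has size $(n-i+1,\,d-i+1)$, so $n>k+1$ permits every use of the right inequality. Together with $Z_{n,d,k}\le1$, this gives (3). Both products in (3), multiplied by $n^k$, tend to $\prod_{i=1}^k(d-i)$. This proves (4) and completes the proof of Theorem 1. □

## 4 RELATION TO PRIOR PROOFS

**Exact residual laws.** The closest earlier result is Theorem 1.2(b) of Paquette & Trogdon (2023), which follows the conjugate-gradient analysis of Deift & Trogdon (2021). Its short rederivation in Appendix G of Anonymous (2027) is the simplest earlier route to Theorem 1 that we know. Recursion (6) is algebraically equivalent to that law (Appendix A.1), so the distribution is not new. What we add is a direct proof of the recursion and its use to bound the mean from both sides. Table 1 compares the two arguments.

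Table 1: **What each step of the proof requires.**

| Step | Anonymous (2027, Appendix G) | Section 3 |
|---|---|---|
| Solve the minimization | Auxiliary MINRES system, spectral measure, orthonormal polynomials | Projection onto one line |
| Evaluate the minimum | Polynomial values from minors of a Jacobi matrix | Already given by that projection |
| Use Gaussianity | Rotation of the teacher, then the cited bidiagonal model | Rotation of the teacher, then of one column |
| Obtain the rate | Almost-sure limit, second inverse moments, uniform integrability | The two sides of (7) |

**Other residual formulas.** Orthogonal polynomials can also be avoided through the relation between MINRES and conjugate-gradient residuals (Cullum & Greenbaum, 1996), or through the Arnoldi least-squares formula that Chen et al. (2023, Eq. (4.2)) apply to Ginibre matrices. Used here, either would still call for the Lanczos coefficients, their identification with the bidiagonal model, and a calculation of the residual from them. Lemma 2 needs none of these, because the induction runs on the error itself.

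**Borrowed ingredients.** Rotating one Gaussian column onto an axis is the opening step of the Bartlett decomposition and of Gaussian bidiagonalization (Bartlett, 1933; Silverstein, 1985; Dumitriu & Edelman, 2002). Braverman et al. (2020) use the smaller Wishart matrix left after such steps to prove query lower bounds. The invariance of a Krylov space under a rank-one change along its starting vector is standard. It is feedback invariance in control theory (Wonham, 1985), and Kumano (2026) uses it in an analysis of in-context learning. Three ideas are one-step versions of arguments in Anonymous (2027): separating the teacher's norm, coupling by an added squared normal, and discarding part of a denominator for the upper bound.

## 5 DISCUSSION AND LIMITATIONS

**Scope of the argument.** Lemma 2 is deterministic, but closing the recursion requires an isotropic Gaussian design and noiseless labels. Like the original theorem, the result concerns the unpreconditioned class. It orders distributions, and does not say that appending a row helps on every realized prompt.

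**Sharpness of the bounds.** The lower bound in (3) is exact at $k=1$, where $Z'=1$. The two bounds are asymptotically equal whenever $kd/n\to0$ (Appendix A.2). They can be far apart when $n$ is comparable to $d$. At $(n,d,k)=(40,20,8)$ they are about $5.9\times10^{-5}$ and $1.5\times10^{-3}$, while Table 14 of Anonymous (2027) puts the floor near $8.3\times10^{-4}$.

## 6 CONCLUSION

The oracle error of a Gaussian regression task is a simple fraction in the oracle error of a smaller one. Adding an example enlarges the denominator, which explains the monotonicity. For long contexts, update $i$ contributes a factor close to $(d-i)/n$, which explains the rate and its constant.

## A FURTHER CONSEQUENCES OF THE RECURSION

The proof of Theorem 1 uses nothing in this appendix.

### A.1 Unrolling recovers the chi-square law

For $1\le k<d\le n$, taking reciprocals in (6) gives $1/Z_{n,d,k}\overset{\text{law}}=1+(A/B)(1/Z')$. After $k$ substitutions,

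$$\frac1{Z_{n,d,k}}\overset{\text{law}}=1+\sum_{j=1}^k\prod_{i=1}^j\frac{A_i}{B_i},\qquad A_i\sim\chi_{n-i+1}^2,\quad B_i\sim\chi_{d-i}^2,$$

with all variables independent. This is the real case of Paquette & Trogdon (2023, Theorem 1.2(b)) and Eq. (33) of Anonymous (2027).

### A.2 The rate allows growing dimension and budget

Let $1\le k<d\le n$ and $n>k+1$. For $1\le i\le k$, the inequality $1+x\le e^x$ gives

$$\frac n{n+d-2i+1}\ge e^{-d/n},\qquad \frac n{n-i-1}\le e^{(k+1)/(n-k-1)}.$$

Inserting these in (3),

$$e^{-kd/n}\;\le\;\frac{n^kF_{n,d,k}^2}{\prod_{i=1}^k(d-i)}\;\le\;e^{k(k+1)/(n-k-1)}.$$

Since $k+1\le d$, both sides tend to $1$ along any sequence with $kd/n\to0$. The rate (4), stated in Anonymous (2027) for fixed $d$ and $k$, therefore holds throughout that range.
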